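# Thermal inertia versus microstructure in thermoelastic shape optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider compliance minimization for a planar thermoelastic body with temperature-dependent material parameters. Thin members heat up faster than thick ones, and we ask whether this prevents optimal designs from dissolving into microstructure. For a softening material under a uniform load, the answer depends on the signs of the principal stresses. Unless they are opposite, every minimizing sequence keeps a solid core. If they are opposite, there is a critical heating time, comparable to the thermal relaxation time of the design domain. Below it, a solid core persists. Above it, infinitely fine laminates are optimal and no optimal shape exists. The proof rests on a new inequality: under shear, the Robin torsional rigidity of a design is bounded linearly by the gap between its compliance and the Hashin–Shtrikman bound.

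## 1. Introduction

A component exposed to hot gas loses stiffness as it warms up, and its thin parts warm up first. Dambrine, Harbrecht and Karnaev [5] recently proposed a shape optimization model which contains this effect, see also [10]. It couples a quasilinear heat equation, with a Robin condition on the free boundary, to elasticity with temperature-dependent moduli. They compute shape derivatives and remark that problems of this kind are often ill-posed. At constant temperature, the reason is that minimizing sequences form ever finer microstructure [1, 3, 11]. An infinitely fine structure, however, has no thermal inertia. The model of [5] therefore penalizes the very designs which cause the ill-posedness.

In this article, we determine when this penalty defeats the optimal composite. We use the standard test case of a perforated square under a uniform load $S$. If $\det S<0$ and the external temperature varies slowly enough, then we compute the infimum exactly, show that it is not attained, and show that all minimizing sequences homogenize (Theorem 4.5). This holds for general material laws, including thermal expansion. For a heated material which softens without expanding, we treat all such loads and identify the threshold (Theorem 4.6). If $\det S<0$, the composite is beaten below a finite critical duration and is optimal above it. If $\det S\ge0$, it is beaten for every duration.

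The closest earlier results are isothermal. Allaire and Aubry [2] showed that no periodic microstructure is optimal when $\det S<0$. Kohn and Wirth [13] quantified the need for fine scales under shear. Their scaling law amounts to a lower bound on the gap $G(D)$ to the optimal compliance by a multiple of $1/|\partial D|$. See [12, 15] for uniaxial loads and [17] for related laws for laminates of higher order. Such bounds do not control the temperature, since the perimeter may be concentrated in a small part of the body. We prove that $G(D)$ controls the Robin torsional rigidity, which measures the mean heating time of the body (Theorem 3.6). This implies the perimeter bound. The estimate has to be exactly linear, since even a logarithmic loss would not give a finite critical duration.

Section 2 states the model. Section 3 is isothermal and contains the inequality for the torsional rigidity. Section 4 applies it to the thermoelastic problem, and Section 5 concludes.

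## 2. Problem formulation

We use the model of [5] with a pure traction load, a spatially uniform external temperature, and no volume sources.

### 2.1. Notation

Let $\Omega=(0,L)^2$ and $\theta\in(0,1)$. The class $\mathcal U$ of admissible shapes consists of all connected open Lipschitz sets $D\subset\Omega$ such that $\Omega\setminus D$ is compact and $|D|\le\theta L^2$. There is no bound on the number of holes, the perimeter or the Lipschitz constant. We write $\chi$ for the indicator function of $D$ and $n$ for the outer normal. For a symmetric matrix $A$, we denote by $|A|_*$ the sum of the absolute values of its eigenvalues.

The stress is given in terms of the temperature $T$ and the displacement $u$ by
$$\sigma=2\mu(T)\varepsilon(u)+\lambda(T)\operatorname{div}(u)\mathbf I-(T-T_{\rm in})\,\alpha(T)\big(3\lambda(T)+2\mu(T)\big)\mathbf I,$$
where $\lambda,\mu,\alpha\in C^1(\mathbb R)$, $\mu>0$ and $\lambda+\mu>0$. We use the inverse law $\varepsilon(u)=\mathbb A(T)\sigma+\eta(T)\mathbf I$. Here, $\eta\in C^1(\mathbb R)$ vanishes if $\alpha$ does, and
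$$\mathbb A\sigma:\sigma=\gamma\,(\operatorname{tr}\sigma)^2-\frac{\det\sigma}{\mu},\qquad \gamma:=\frac1{4\mu}+\frac1{4(\lambda+\mu)}.\tag{2.1}$$
The heat capacity $\rho\in C^1(\mathbb R)$ and the conductivity $k\in C^1(\mathbb R)$ satisfy $0<\rho_1\le\rho\le\rho_2$ and $0<k_1\le k\le k_2$. We denote primitives of $\rho$ and $k$ by $H$ and $K$.

### 2.2. Governing equations

Fix a temperature history $\Theta\in C^1([0,1])$ with $\Theta(0)=T_{\rm in}$, range $\mathcal I$ and total variation $\operatorname{Var}\Theta$. It is run through in the time $t_f$, that is, $T_{\rm ex}(t)=\Theta(t/t_f)$.

- **Heat equation.** We have $T(0)=T_{\rm in}$ and
$$\rho(T)\partial_tT-\operatorname{div}(k(T)\nabla T)=0\ \text{ in }D,\qquad k(T)\partial_nT+\beta(T-T_{\rm ex})=0\ \text{ on }\partial D,$$
where $\beta>0$.

- **Equilibrium system.** For a constant diagonal matrix $S\ne0$,
$$\operatorname{div}\sigma=0\ \text{ in }D,\qquad \sigma n=Sn\ \text{ on }\partial\Omega,\qquad\sigma n=0\ \text{ on }\partial D\cap\Omega.$$

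By the standard theory, see [16, Chpt. 8], there is a temperature $T\in H^1(0,t_f;L^2(D))\cap L^2(0,t_f;H^1(D))$ such that, for almost every $t$,
$$\int_D\big(\partial_tH(T)\,\phi+\nabla K(T)\cdot\nabla\phi\big)+\beta\int_{\partial D}(T-T_{\rm ex})\phi=0\qquad\forall\phi\in H^1(D).\tag{2.2}$$
It is unique and takes values in $\mathcal I$ by Lemma 4.1 below. The displacement is unique up to rigid motions. The stress, extended by zero, belongs to
$$\Sigma(D):=\Big\{\sigma\in L^2(\Omega;\mathbb R^{2\times2}_{\rm sym}):\ \sigma=0\text{ in }\Omega\setminus D,\ \int_\Omega(\sigma-S):\nabla v=0\ \ \forall v\in H^1(\Omega)^2\Big\}.$$

### 2.3. Shape optimization problem

We study the compliance problem of [5, Sct. 4.3.1], normalized as
$$\underset{D\in\mathcal U}{\text{minimize}}\quad J(D):=\frac1{t_f}\int_0^{t_f}\mathcal C(t)\,dt,\qquad\mathcal C(t):=\frac1{L^2}\int_D\sigma:\varepsilon(u).$$
The value to be beaten is that of the optimal composite which follows the external temperature without delay. With
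$$q(A,\vartheta):=(\operatorname{tr}A)^2+\frac{1-\vartheta}{\vartheta}|A|_*^2,\qquad f(T):=\gamma(T)q(S,\theta)-\frac{\det S}{\mu(T)}+\eta(T)\operatorname{tr}S,$$
this value is
$$J^*:=\int_0^1f(\Theta(\tau))\,d\tau.$$
It does not depend on $t_f$. We also set $\bar\gamma:=\int_0^1\gamma(\Theta(\tau))\,d\tau$ and introduce the relaxation time
$$t_{\rm box}:=\rho_2\Big(\frac{L^2}{k_2}+\frac L\beta\Big).$$

**Definition 2.1.** A sequence $(D_n)\subset\mathcal U$ *keeps a solid core* if every weak-$*$ accumulation point of $(\chi_n)$ in $L^\infty(\Omega)$ equals $1$ on a set of positive measure.

Rescaling replaces $(L,t_f,\beta)$ by $(1,t_f/L^2,\beta L)$ and preserves $J$ and $t_f/t_{\rm box}$. After also choosing the unit of stress, we assume from now on that
$$L=1,\qquad|S|_*=\theta.$$
Unless stated otherwise, constants $c,C>0$ depend only on $S$, $\theta$, $\mathcal I$ and the material laws. In particular, they are independent of $D$, $L$, $\beta$ and $t_f$.

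## 3. The isothermal gap

We first recall the optimal bound at constant temperature. We then show that, under shear, only shapes which heat up quickly can come close to it.

### 3.1. Basic identities

For $\sigma\in\Sigma(\Omega)$, we write
$$\sigma=\begin{pmatrix}a&s\\s&-b\end{pmatrix},\qquad S=\begin{pmatrix}\bar a&0\\0&-\bar b\end{pmatrix}.$$
The extension of $\sigma-S$ by zero is divergence free in $\mathbb R^2$. Hence, there is $\psi\in H^1_0(\Omega)^2$ with
$$\nabla\psi_1=(b-\bar b,\ s),\qquad\nabla\psi_2=(-s,\ a-\bar a).\tag{3.1}$$
In particular, $\int_\Omega\sigma=S$ and $\int_\Omega\det\sigma=\det S$.

Let $\sigma_D$ minimize $\int_\Omega(\operatorname{tr}\sigma)^2$ over $\Sigma(D)$. By (2.1), this is the stress in $D$ at every uniform temperature $\bar T$. The corresponding compliance is $f(\bar T)+\gamma(\bar T)G(D)$, where
$$G(D):=\int_\Omega(\operatorname{tr}\sigma_D)^2-q(S,\theta).$$

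The next two lemmas are classical [1, 3, 11]. We prove them in the form which we need.

**Lemma 3.1.** *Let $A$ be a square-integrable random symmetric matrix with $\mathbb E A=S$, $\mathbb E\det A=\det S$ and $\mathbb P(A\neq0)\le\theta$. Then $\mathbb E(\operatorname{tr}A)^2\ge q(S,\theta)$. In particular, $G\ge0$ on $\mathcal U$.*

*Proof.* If $\det S\ge0$, apply the Cauchy–Schwarz inequality to $\operatorname{tr}A$ on $\{A\ne0\}$. If $\det S<0$, apply it to $A_{11}-A_{22}$ and use
$$(\operatorname{tr}A)^2=(A_{11}-A_{22})^2+4A_{12}^2+4\det A.\tag{3.2}$$
This gives the claim in both cases. ∎

**Lemma 3.2.** *Let $\sigma\in\Sigma(\Omega)$ and let $U\subset\Omega$ be open. Assume that $\sigma$ and $\vartheta:U\to(0,1]$ are continuous in $U$ and that $q(\sigma,\vartheta)\in L^1(U)$. For every $\epsilon>0$, there are $\sigma'\in\Sigma(\Omega)$ and a finite union $V\subset U$ of disjoint closed discs such that $\sigma'=\sigma$ outside $U$, $\sigma'=0$ in $V$, and*
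$$|U\setminus V|\le\int_U\vartheta,\qquad\int_U(\operatorname{tr}\sigma')^2\le\int_Uq(\sigma,\vartheta)+\epsilon.$$
*In particular, $\inf_{\mathcal U}G=0$.*

*Proof.* We may multiply $\vartheta$ by a constant slightly smaller than $1$. Hence, we may assume $\vartheta<1$ and allow a small error in the volume.

Cover all but a small part of $U$ by finitely many disjoint discs, lying in a fixed compact subset of $U$, on which $\sigma$ and $\vartheta$ oscillate by at most $\delta$. On such a disc of radius $r$, write $\sigma-A=\operatorname{cof}\nabla^2\Phi$ with $A$ constant and $|\nabla^i\Phi|\le C\delta r^{2-i}$ for $i\le2$. Subtract $\operatorname{cof}\nabla^2(\zeta\Phi)$, where $\zeta$ is a cut-off function which equals $1$ on the concentric disc of radius $(1-\delta^{1/4})r$. This makes the stress constant there and changes it by $O(\delta^{1/2})$.

It thus suffices to treat constant $A\neq0$ and constant $\vartheta$. After a rotation and a scaling, $A=\operatorname{diag}(p_1,p_2)$ with $|p_1|+|p_2|=\vartheta$. Split $A$ into
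$$\operatorname{diag}\big((1-|p_2|)\operatorname{sgn}p_1,\ p_2\big)\quad\text{and}\quad\operatorname{diag}(0,p_2),$$
where the first matrix has the weight $|p_1|/(1-|p_2|)$. Split the second matrix into $\operatorname{diag}(0,\operatorname{sgn}p_2)$, with weight $|p_2|$, and $0$. The total weight of $0$ is $1-\vartheta$, and the mean of the squared trace is $q(A,\vartheta)$.

Each splitting changes one diagonal entry. It is realized, with bounded stress and up to a set of arbitrarily small measure, by adding $\operatorname{cof}\nabla^2(m^{-2}\zeta(x)P(mx_i))$. Here, $\zeta$ is a cut-off function, $P$ is periodic with a two-valued step function as second derivative, and $m$ is large. Finally, we fill all but a small part of the resulting open stress-free set with finitely many disjoint closed discs.

The last claim follows with $\sigma=S$, $\vartheta=\theta$ and $U=\Omega$. ∎

### 3.2. Torsional rigidity

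Throughout this subsection, let $\det S<0$. After exchanging the axes if necessary, we have $\bar a,\bar b>0$ and $\bar a+\bar b=\theta$. We set
$$e:=(a+b-\chi)^2+4s^2,\qquad j:=ab+s^2,\qquad\omega:=\chi+|\sigma|^2.$$
The map $\Psi(x):=(\bar bx_1,\bar ax_2)+\psi(x)$ satisfies $\det\nabla\Psi=j$ and $|\nabla\Psi|=|\sigma|$. For $\sigma=\sigma_D$, the identity (3.2) gives $G(D)=\int_\Omega e+\theta-|D|$. Moreover, $\|\psi_i\|_{L^2}\le\|s\|_{L^2}$ by (3.1) and the one-dimensional Poincaré inequality. Therefore,
$$\int_\Omega\big(e+|\psi|^2\big)\le2G(D).\tag{3.3}$$

The Robin energy and the Robin torsional rigidity are
$$N(w)^2:=\int_D|\nabla w|^2+\int_{\partial D}w^2,\qquad\operatorname{Tor}(D):=\sup_{0\ne w\in H^1(D)}\frac{(\int_Dw)^2}{N(w)^2}.$$
Integrating $\partial_1(x_1w^2)$ over $D$ shows that
$$\|w\|_{L^2(D)}\le CN(w).\tag{3.4}$$

The first lemma allows us to replace the weight $\omega$ by the Jacobian $j$.

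**Lemma 3.3.** *Let $D\in\mathcal U$, $\sigma=\sigma_D$ and $\mathcal E>G(D)$. Let $w\ge0$ be Lipschitz on $\overline\Omega$, and put $R:=\mathcal E^{1/2}N(w)+\mathcal E\|w\|_\infty$. Then*
$$\int_\Omega w\omega\le3\int_Dw+CR\qquad\text{and}\qquad\Big|\theta\int_\Omega wj-\bar a\bar b\int_Dw\Big|\le CR.$$

*Proof.* Let $\hat\psi_i$ be the truncation of $\psi_i$ at $\pm1$. The function $\hat\psi_i^2\det\nabla\psi$ is the Jacobian of a map in $H_0^1(\Omega)^2$, so its integral vanishes. We also have
$$|\nabla\psi|^2+2\det\nabla\psi=(a+b-\theta)^2+4s^2\le2+2e.$$
With (3.3), it follows that
$$\int_\Omega\hat\psi_i^2(1+|\sigma|^2)\le C\int_\Omega\hat\psi_i^2(1+e)\le C\mathcal E.\tag{3.5}$$

Next, $j-\bar ba=\det\nabla(\psi_1,\Psi_2)$. We split $\psi_1=\hat\psi_1+(\psi_1-\hat\psi_1)$ and integrate by parts in the first term:
$$\int_\Omega w(j-\bar ba)=-\int_\Omega\hat\psi_1\det\nabla(w,\Psi_2)+\int_{\{|\psi_1|>1\}}w(j-\bar ba).$$
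Since $\nabla\Psi=0$ outside $D$, both terms are bounded by $CR$ in view of (3.5). In the same way, $|\int_\Omega w(j-\bar ab)|\le CR$. We combine these estimates with the weights $\bar a$ and $\bar b$. As $|\int_Dw(a+b-1)|\le CR$ by (3.3) and (3.4), the second claim follows.

In particular, $\int_\Omega wj\ge-CR$. The first claim is then a consequence of $|\sigma|^2=(a+b)^2+4s^2-2j\le2\chi+2e-2j$. ∎

The advantage of $j$ is that it obeys an isoperimetric inequality in which the holes play no role.

**Lemma 3.4.** *If $\Psi\in H^1_{\rm loc}(\mathbb R^2)^2$ and $v$ is Lipschitz with compact support, then*
$$\Big|\int v\det\nabla\Psi\Big|\le C\Big(\int_{\{v\ne0\}}|\nabla\Psi|^2\Big)^{1/2}\int|\nabla\Psi||\nabla v|.$$

*Proof.* By density, we may assume that $\Psi$ is smooth. The area formula provides a compactly supported $\tilde v\in L^1(\mathbb R^2)$ such that $\int\tilde v\zeta=\int v\,\zeta(\Psi)\det\nabla\Psi$ for all smooth $\zeta$. It satisfies $|\{\tilde v\ne0\}|\le\int_{\{v\ne0\}}|\det\nabla\Psi|$. Moreover,
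$$\int\tilde v\,\partial_1\zeta=\int v\det\nabla(\zeta(\Psi),\Psi_2)=-\int\zeta(\Psi)\det\nabla(v,\Psi_2),$$
and similarly for $\partial_2\zeta$. The Sobolev inequality in $BV(\mathbb R^2)$ thus yields $\|\tilde v\|_{L^2}\le C\int|\nabla\Psi||\nabla v|$. We conclude by applying the Cauchy–Schwarz inequality to $\int\tilde v$. ∎

The third lemma is local, and it is where the rigidity of shear enters. We write $B_r$ for the disc of radius $r$ about the origin.

**Lemma 3.5.** *For every $\epsilon>0$, there is $\delta\in(0,1]$ with the following property. Let $D\subset\mathbb R^2$ be an open Lipschitz set. Let $\sigma$ vanish outside $D$ and satisfy (3.1) in $B_4$ for some $\psi\in H^1(B_4)^2$. Let $v:B_4\to[0,1]$ be Lipschitz. If, for some $\xi\in(0,\delta]$,*
$$\int_{B_4}|\psi|^2\le\delta^2,\qquad\int_{B_4}e\le\xi^2,\qquad\int_{D\cap B_4}|\nabla v|^2+\xi\int_{\partial D\cap B_4}v\le\delta,$$
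*then $\int_{B_2}v\omega\le\epsilon$. Moreover, $\int_{B_2}\omega\le C$ with $C$ independent of $\epsilon$.*

*Proof.* Let $\zeta\in C_c^\infty(B_4)$ equal $1$ on $B_3$. By (3.1), we have in $L^2$
$$\operatorname{div}(\zeta\psi)=\zeta(\chi-\theta)+O(\delta),\qquad\operatorname{curl}(\zeta\psi)=O(\delta).$$
By the Calderón–Zygmund inequality, $\sigma|_{B_3}$ is therefore the sum of a field bounded in $L^4$ and a field of size $O(\delta)$ in $L^2$. This proves the last claim.

Suppose that the first claim fails along a sequence with $\delta\to0$. We omit the index and pass to subsequences freely. In $B_3$, the functions $\omega$ are equi-integrable, $\sigma\rightharpoonup S$, $\chi\rightharpoonup\theta$, and $s\to0$ strongly in $L^2$. We reach a contradiction in two steps.

*Step 1.* We show that $v$ is asymptotically constant on $D$. For $i,l\in\{0,1,2\}$, let $X_i:=v^i(a,s)$ and $Y_l:=v^l(b,s)$. Denote their weak limits by $(a_i,0)$ and $(b_l,0)$, so that $a_0=\bar a$ and $b_0=\bar b$.

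Both $\operatorname{div}X_i$ and $\operatorname{curl}Y_l$ are bounded pointwise by $2|\sigma||\nabla v|$. Hence, they tend to zero in $L^1(B_3)$, which implies $\partial_1a_1=\partial_2b_1=0$.

Murat's lemma [6] states that a bounded sequence in $W^{-1,4}$ is precompact in $H^{-1}_{\rm loc}$ if it is the sum of a bounded sequence in $L^1$ and a precompact sequence in $H^{-1}$. Applied to the contributions of the $L^4$-bounded part of $\sigma$, it shows that $\operatorname{div}X_i$ and $\operatorname{curl}Y_l$ are precompact in $H^{-1}_{\rm loc}(B_3)$. The div–curl lemma [6] then gives $v^{i+l}j=X_i\cdot Y_l\to a_ib_l$ in distributions. Consequently,
$$a_1\bar b=\bar ab_1,\qquad a_2\bar b=a_1b_1=\bar ab_2.$$
Thus, $m:=a_1/\bar a=b_1/\bar b$ is constant, $a_2=m^2\bar a$ and $b_2=m^2\bar b$. Since $\chi-a-b\to0$, we obtain
$$\chi(v-m)^2\rightharpoonup\theta(m^2-2m^2+m^2)=0.$$
That is, $\chi(v-m)\to0$ in $L^2(B_3)$. If $m=0$, equi-integrability would give $\int_{B_2}v\omega\to0$. Hence, $m>0$.

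*Step 2.* We show that the variables separate. The function $g:=\chi v/m$ satisfies $g-\chi\to0$ in $L^2(B_3)$. Its total variation $p$ in $B_3$ satisfies $\xi p\to0$ by assumption. With $\ell:=(\xi/(1+p))^{1/2}$, we have $\ell\to0$, $\ell p\to0$ and $\xi/\ell\to0$.

Let a tilde denote convolution with an even mollifier of width $\ell$. From $\|\tilde g-g\|_{L^1(B_2)}\le C\ell p$, we infer that $\tilde\chi-\chi\to0$ in $L^2(B_2)$. Furthermore, $\partial_1\tilde a=-\partial_2\tilde s$ and $\partial_2\tilde b=\partial_1\tilde s$ are of size $O(\xi/\ell)$ in $L^2(B_2)$. On $Q:=(-1,1)^2$, there are hence functions $a^\circ(x_2)$ and $b^\circ(x_1)$, bounded in $L^2$, such that
$$\tilde a-a^\circ\to0,\qquad\tilde b-b^\circ\to0,\qquad\chi-a^\circ-b^\circ\to0\qquad\text{in }L^2(Q).$$

As random variables on $Q$, the functions $a^\circ$ and $b^\circ$ are independent. Their laws converge to two probability measures whose convolution is supported in $\{0,1\}$. If both supports contained two points, their sum would contain three. So one of the limits is a Dirac mass.

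Assume that it is the second one. Then $b^\circ$ converges in $L^1(Q)$ to a constant, which must be $\bar b$. For $0\le\zeta\in C_c^\infty(Q)$ with $\int\zeta=1$, the identity $(1-\chi)b=0$ leads to
$$0=\int\zeta(1-\chi)b=\int\big(\zeta(1-\chi)\big)^{\sim}\,b+o(1)=\int\zeta(1-\chi)\tilde b+o(1)\longrightarrow(1-\theta)\bar b>0.$$
In the other case, we get the same contradiction with $\bar a$. ∎

These three lemmas combine to give the main inequality.

**Theorem 3.6.** *Let $\det S<0$. There is $C=C(S,\theta)$ such that, for all $D\in\mathcal U$ and all $0\le w\in H^1(D)\cap L^\infty(D)$,*
$$\int_Dw\,(1+|\sigma_D|^2)\le C\Big(G(D)^{1/2}N(w)+G(D)\|w\|_\infty\Big).\tag{3.6}$$
*In particular,*
$$0<\operatorname{Tor}(D)\le C\,G(D).\tag{3.7}$$

*Proof.* By density and truncation, we may assume that $w$ is Lipschitz on $\overline\Omega$ with values in $[0,\|w\|_{L^\infty(D)}]$. Let $\mathcal E>G(D)$ and $R$ be as in Lemma 3.3. It suffices to show $\int_\Omega w\omega\le CR$.

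Let $\epsilon\in(0,1)$, which will be fixed at the end. Take $\delta$ from Lemma 3.5 and set $\kappa:=\delta^2/256$. Constants which depend on $\epsilon$ are denoted by $C_\epsilon$. If $\mathcal E$ is bounded from below in terms of $\epsilon$, the claim follows from Lemma 3.3 and (3.4). We may thus assume that $\mathcal E$ is small.

We extend all objects to the torus $\mathbb T:=\mathbb R^2/(2\mathbb Z)^2$ by reflection. The functions $\chi,w,a,b$ are even in both variables, $s$ is odd in both, and $\psi_i$ is odd in $x_i$ and even in the other variable. Since $\psi\in H_0^1(\Omega)^2$, this preserves (3.1).

*Step 1.* We choose a local length scale, in the spirit of the minimal radius of [8]. Call a disc $B(y,r)$ *heavy* if
$$\int_{B(y,r)}\big(e+|\psi|^2+\mathcal E\big)\ge\kappa r^4.$$
All sufficiently small discs are heavy. By (3.3), the left-hand side is at most $C\mathcal E(1+r^2)$. As $\mathcal E$ is small, every heavy disc therefore has radius at most $1/100$. Define
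$$h(x):=\sup\big\{r-\tfrac18|x-y|:\ B(y,r)\text{ is heavy}\big\}\in(0,1/100].$$
This function is periodic and $\frac18$-Lipschitz. The disc $B^z:=B(z,4h(z))$ is not heavy, and $h(z)/2\le h\le3h(z)/2$ on it. By Fubini's theorem, every finite measure $\nu\ge0$ on $\mathbb T$ thus satisfies
$$\int_{\mathbb T}h(z)^{-2}\nu(B^z)\,dz\le C\nu(\mathbb T).\tag{3.8}$$

Vitali's lemma provides disjoint heavy discs $B(y_i,r_i)\subset\mathbb T$ such that every heavy disc $B(y,r)$ meets one of them with $r_i\ge r/2$. For every $x$, there is a heavy disc with $r\ge h(x)/2$ and $|x-y|\le8r$. Hence, $h(x)\le4r_i$ and $|x-y_i|\le19r_i$ for some $i$. It follows that
$$\int_{\mathbb T}h^2\le C\sum_ir_i^4\le C_\epsilon\mathcal E.\tag{3.9}$$

*Step 2.* We apply Lemma 3.5 on $B^z$. Write $h=h(z)$, and let
$$N_z^2:=\int_{D\cap B^z}|\nabla w|^2+\int_{\partial D\cap B^z}w^2,\qquad m>2\delta^{-1/2}N_z,\qquad v:=\min(w/m,1)^2.$$
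We rescale $B^z$ to $B_4$ and divide $\psi$ by $h$. Since $B^z$ is not heavy, we have
$$h^{-4}\int_{B^z}|\psi|^2\le\delta^2,\qquad h^{-2}\int_{B^z}e\le(\delta h)^2.$$
With $\xi:=\delta h$, we also have
$$\int_{D\cap B^z}|\nabla v|^2+\frac\xi h\int_{\partial D\cap B^z}v\le\frac{4N_z^2}{m^2}\le\delta.$$
These are the rescaled hypotheses of Lemma 3.5. Therefore,
$$\int_{B(z,2h)}\omega\le Ch^2,\qquad\int_{B(z,2h)\cap\{w>m\}}\omega\le\epsilon h^2.\tag{3.10}$$

*Step 3.* We sum the local estimates. Take $0\le\phi\in C_c^\infty(B_1)$ with $\int\phi=1$ and set
$$\phi_z(x):=h(x)^{-2}\phi\big((x-z)/h(x)\big).$$
Then $\int\phi_z(x)\,dz=1$ for all $x$. With $h=h(z)$ again, $\phi_z$ is supported in $B(z,2h)$, and $\phi_z+h|\nabla\phi_z|\le Ch^{-2}$.

We split $w=\min(w,m)+(w-m)_+$ and apply Lemma 3.4 to $\phi_z(w-m)_+$. Since $|j|\le\omega$ and $|\sigma|\le\omega$, the estimates (3.10) give
$$\begin{aligned}\int\phi_zwj&\le Cm+C\sqrt\epsilon\,h\int_{B(z,2h)}|\sigma|\big(h^{-2}|\nabla w|+h^{-3}w\big)\\&\le Cm+CN_z+C\sqrt\epsilon\,h^{-2}\int_{B^z}w\omega.\end{aligned}$$
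We let $m$ decrease to $2\delta^{-1/2}N_z$ and integrate over $z$. By the Cauchy–Schwarz inequality, (3.8) and (3.9),
$$\int_{\mathbb T}N_z\,dz\le\Big(\int_{\mathbb T}h^2\Big)^{1/2}\Big(\int_{\mathbb T}h(z)^{-2}N_z^2\,dz\Big)^{1/2}\le C_\epsilon\mathcal E^{1/2}N(w).$$
Using (3.8) once more, together with Lemma 3.3, we arrive at
$$\int_\Omega w\omega\le C\int_\Omega wj+CR\le C_\epsilon R+C\sqrt\epsilon\int_\Omega w\omega.$$
We fix $\epsilon$ such that $C\sqrt\epsilon\le1/2$ and let $\mathcal E$ decrease to $G(D)$. This proves (3.6).

Finally, let $w$ solve $-\Delta w=1$ in $D$ with $\partial_nw+w=0$ on $\partial D$. Then $N(w)^2=\int_Dw=\operatorname{Tor}(D)$. The function $(3-x_1^2)/2$ is a supersolution, so that $0\le w\le3/2$. Now (3.7) follows from (3.6) and Young's inequality. ∎

**Remark 3.7.** The choice $w=1$ shows that $\operatorname{Tor}(D)\ge|D|^2/|\partial D|$. Since $|D|\ge\theta-G(D)$ and $|\partial D|\ge4$, inequality (3.7) implies $G(D)+\epsilon|\partial D|\ge c\,\epsilon^{1/2}$ for all $\epsilon>0$. On the class $\mathcal U$, the lower bound of Kohn and Wirth [13] is thus the special case of a constant test function.

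## 4. The thermoelastic problem

We now compare the gap $G(D)$, which a shape has to pay, with the benefit which it can draw from lagging behind the external temperature.

### 4.1. Basic estimates

We begin with a standard inequality of Kato type. For two functions $T_1,T_2$ in the solution class of (2.2), we write $[T]:=T_1-T_2$, $[H]:=H(T_1)-H(T_2)$ and $[K]:=K(T_1)-K(T_2)$.

**Lemma 4.1.** *Assume that $p(t)\ge0$ and that, for almost every $t$ and all $0\le\phi\in H^1(D)$,*
$$\int_D\big(\partial_t[H]\,\phi+\nabla[K]\cdot\nabla\phi\big)+\beta\int_{\partial D}[T]\phi\le p(t)\int_D\phi.$$
*Then the same inequality holds for the positive parts $[H]_+$, $[K]_+$, $[T]_+$. In particular, $p=0$ and $T_1(0)\le T_2(0)$ imply $T_1\le T_2$.*

*Proof.* The three differences have the same sign. For smooth $\phi\ge0$, test with $\phi\min(1,[K]_+/\epsilon)$, drop the nonnegative term containing $|\nabla[K]|^2$, and let $\epsilon\to0$. The last claim follows with $\phi=1$. ∎

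We measure the thermal lag by
$$\Lambda:=\int_0^{t_f}|T-T_{\rm ex}|\,dt,\qquad Z:=\int_0^{t_f}|K(T)-K(T_{\rm ex})|\,dt.$$
These functions satisfy $k_1\Lambda\le Z\le k_2\Lambda$.

**Lemma 4.2.** *With $M:=k_2\,t_{\rm box}\operatorname{Var}\Theta$, we have $Z\le M$ and $N(Z)^2\le M\int_DZ$.*

*Proof.* Apply Lemma 4.1 to the pairs $(T,T_{\rm ex})$ and $(T_{\rm ex},T)$, with $p=\rho_2(T_{\rm ex}')_-$ and $p=\rho_2(T'_{\rm ex})_+$, respectively. Adding the results and integrating in time yields
$$\int_D\nabla Z\cdot\nabla\phi+\frac\beta{k_2}\int_{\partial D}Z\phi\le\rho_2\operatorname{Var}\Theta\int_D\phi\qquad\forall\phi\ge0.$$
The function $\rho_2\operatorname{Var}\Theta\,\big(k_2/\beta+(1-x_1^2)/2\big)$ is a supersolution of this problem and is bounded by $M$. This gives the first claim. The second one follows with $\phi=Z$. ∎

The next lemma converts a deviation of the temperature into a deviation of the compliance.

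**Lemma 4.3.** *For every $D\in\mathcal U$, every time $t$ and every constant $\bar T\in\mathcal I$,*
$$\big|\mathcal C(t)-f(\bar T)-\gamma(\bar T)G(D)\big|\le C\int_D|T(t)-\bar T|\,(1+|\sigma_D|^2).$$

*Proof.* Let $\sigma':=\sigma-\sigma_D$ and $\bar\varepsilon:=\mathbb A(\bar T)\sigma_D+\eta(\bar T)\mathbf I$. Then
$$\varepsilon(u)=\bar\varepsilon+r+\mathbb A(T)\sigma'\qquad\text{with}\qquad|r|\le C|T-\bar T|(1+|\sigma_D|).$$
Both $\varepsilon(u)$ and $\bar\varepsilon$ are strains of displacements, and hence orthogonal to $\sigma'$. This gives $\|\sigma'\|_{L^2}\le C\|r\|_{L^2}$. The field $\mathbb A(\bar T)\sigma_D$ is orthogonal to $\sigma'$ as well, so that
$$\mathcal C(t)=\int_D\sigma_D:\varepsilon(u)=\int_D\sigma_D:\bar\varepsilon+\int_D\sigma_D:r+\int_D\big(\mathbb A(T)-\mathbb A(\bar T)\big)\sigma_D:\sigma'.$$
The first term equals $f(\bar T)+\gamma(\bar T)G(D)$. The other two obey the asserted bound, because $|T-\bar T|^2\le C|T-\bar T|$. ∎

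We can now show that it takes a solid core to beat $J^*$. The $BV$ bound in the proof is the one which Bucur and Giacomini [4] use for Robin problems.

**Lemma 4.4.** *If $\inf_{\mathcal U}J<J^*$, then every minimizing sequence keeps a solid core.*

*Proof.* Otherwise, there is a minimizing sequence with $\chi_n\overset*\rightharpoonup\vartheta$ and $\vartheta<1$ almost everywhere. By Lemma 4.2, the functions $\chi_nZ_n^2$ are bounded in $BV(\mathbb R^2)$. Hence, $\chi_nZ_n\to Z_\infty$ in $L^1$ along a subsequence. From $(1-\chi_n)\chi_nZ_n=0$, we get $(1-\vartheta)Z_\infty=0$, and so $Z_\infty=0$. Extend $T_n$ by $T_{\rm ex}$. Along a further subsequence, $T_n(t)\to T_{\rm ex}(t)$ in $L^2(\Omega)$ for almost every $t$.

Fix such a $t$, and let $\tau_n$ minimize $\int_\Omega\mathbb A(T_n)\tau:\tau$ over $\Sigma(D_n)$. The difference between $\tau_n$ and the actual stress is orthogonal to both $\varepsilon(u_n)$ and $\mathbb A(T_n)\tau_n$. Therefore,
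$$\mathcal C_n(t)=\int_\Omega\mathbb A(T_n)\tau_n:\tau_n+\int_\Omega\eta(T_n)\operatorname{tr}\tau_n\ge c\|\tau_n\|_{L^2}^2-C.$$
We claim that $\liminf\mathcal C_n(t)\ge f(T_{\rm ex}(t))$. For this, we may assume that $\tau_n\rightharpoonup\tau\in\Sigma(\Omega)$ and that $(\tau_n)$ generates a Young measure $(\nu_x)$. Put $\bar\nu:=\int_\Omega\nu_x\,dx$. The second integral tends to $\eta(T_{\rm ex})\operatorname{tr}S$, while the lower limit of the first is at least $\int\mathbb A(T_{\rm ex})A:A\,d\bar\nu(A)$.

A Young measure generated by gradients bounded in $L^2$ is also generated by gradients with equi-integrable squares [7]. By (3.1) and the weak continuity of the Jacobian, we thus have $\int\det A\,d\nu_x=\det\tau(x)$ almost everywhere. Hence, $\bar\nu$ has mean $S$ and mean determinant $\det S$. Moreover, $\bar\nu(\{0\})\ge1-\theta$. The claim follows from Lemma 3.1 and (2.1).

Fatou's lemma now gives $\inf J\ge J^*$, which is a contradiction. ∎

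### 4.2. Slowly varying temperature

The first main result allows thermal expansion and needs no monotonicity of the material laws or of the temperature history.

**Theorem 4.5.** *Let $\det S<0$. There is a constant $C_0$, depending only on $S$, $\theta$, $\mathcal I$ and the material laws, such that*
$$\big|J(D)-J^*-\bar\gamma\,G(D)\big|\le C_0\,\frac{t_{\rm box}\operatorname{Var}\Theta}{t_f}\;\bar\gamma\,G(D)\qquad\forall D\in\mathcal U.\tag{4.1}$$
*If $t_f>C_0\,t_{\rm box}\operatorname{Var}\Theta$, then $\inf_{\mathcal U}J=J^*$ and no optimal shape exists. In this case, a sequence is minimizing if and only if $G(D_n)\to0$, and then $\chi_n\overset*\rightharpoonup\theta$.*

*Proof.* Let $X:=\int_DZ(1+|\sigma_D|^2)$. Theorem 3.6 and Lemma 4.2 yield
$$X\le C\big(G(D)MX\big)^{1/2}+CG(D)M,$$
and hence $X\le CMG(D)$. By Lemma 4.3 with $\bar T=T_{\rm ex}(t)$, the left-hand side of (4.1) is at most $CX/(k_1t_f)$. This proves (4.1).

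If $t_f>C_0t_{\rm box}\operatorname{Var}\Theta$, then $J-J^*$ lies between two positive multiples of $G$. We have $G>0$ by (3.7) and $\inf G=0$ by Lemma 3.2. Finally, $\chi-\theta=\operatorname{div}\psi-(a+b-\chi)$, so that $\|\chi-\theta\|_{H^{-1}}^2\le CG(D)$ by (3.3). ∎

### 4.3. The critical duration

To isolate the effect of the temperature-dependent stiffness, we make the following assumption.

**(S)** *The history $\Theta$ is nondecreasing and not constant, $\alpha=0$, and $\mathbb A'$ is positive definite on $\mathcal I$.*

The last condition holds, for example, if Poisson's ratio is constant and Young's modulus has a negative derivative on $\mathcal I$.

**Theorem 4.6.** *Assume (S).*

*(i) Let $\det S<0$. There is a critical duration $t^*$ with*
$$c\,t_{\rm box}\le t^*\le C\,t_{\rm box},$$
*where $c,C>0$ depend only on $S$, $\theta$, $\Theta$ and the material laws, such that the following holds.*

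- *If $t_f<t^*$, then $\inf_{\mathcal U}J<J^*$, and every minimizing sequence keeps a solid core.*
- *If $t_f>t^*$, then $\inf_{\mathcal U}J=J^*$, every sequence with $G(D_n)\to0$ is minimizing, and no optimal shape exists.*

*(ii) Let $\det S\ge0$. For all $t_f>0$ and $\beta>0$, we have $\inf_{\mathcal U}J<J^*$, and every minimizing sequence keeps a solid core.*

*Proof.* The statements on solid cores follow from the strict inequalities by Lemma 4.4. By Lemma 4.1, we have $T_{\rm in}\le T\le T_{\rm ex}$, and comparison with time translates shows $\partial_tT\ge0$. Since $\alpha=0$,
$$\mathcal C(t)=\min_{\sigma\in\Sigma(D)}\int_D\mathbb A(T)\sigma:\sigma.\tag{4.2}$$
Steps 1 and 2 prove (i), and Steps 3 to 5 prove (ii).

*Step 1.* We show that $J(D)$ is strictly increasing in $t_f$ for every $D$. Let $t_1<t_2$, and let $T_1,T_2$ be the corresponding temperatures as functions of the rescaled time $\tau\in[0,1]$. Then $\partial_\tau H(T_i)=t_i\Delta K(T_i)$, with the same initial and boundary conditions. As $\partial_\tau T_1\ge0$, the function $T_1$ is a subsolution of the second problem. Hence, $T_1\le T_2$.

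The functions $U_i:=K(T_i)$ solve $m(U_i)\partial_\tau U_i=t_i\Delta U_i$ with $m:=(\rho/k)\circ K^{-1}\in C^1$. By the interior Hölder and Schauder estimates [14], they are classical solutions in $(0,1)\times D$. The difference $W:=U_2-U_1\ge0$ satisfies
$$m(U_2)\partial_\tau W-t_2\Delta W+\big(m(U_2)-m(U_1)\big)\partial_\tau U_1=\Big(\frac{t_2}{t_1}-1\Big)m(U_1)\partial_\tau U_1\ge0.$$
The third term on the left is a locally bounded multiple of $W$. If $W\equiv0$, then $T_1\equiv T_{\rm in}$, which contradicts the boundary condition. By the strong maximum principle, $W>0$ in $(\tau_0,1)\times D$ for some $\tau_0<1$. The strict monotonicity now follows from (4.2).

*Step 2.* Let $\det S<0$. We show that $\inf J<J^*$ if $t_f/t_{\rm box}$ is small. We have $f(T)=\inf_D\int_D\mathbb A(T)\sigma_D:\sigma_D$ and $\int_D|\sigma_D|^2\ge|S|^2$. Thus, $f$ is strictly increasing on $\mathcal I$, and we can fix $D_0\in\mathcal U$ with
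$$f(T_{\rm in})+\gamma(T_{\rm in})G(D_0)<J^*.$$
Let $Y:=H(T(t_f))-H(T_{\rm in})\ge0$ on $D_0$. Testing (2.2) with $1$ and with $0\le\phi\in C_c^\infty(D_0)$ gives
$$\int_{D_0}Y\le C\beta t_f|\partial D_0|,\qquad\int_{D_0}Y\phi\le Ct_f\|\Delta\phi\|_{L^1}.$$
Consider any sequence of parameters $(t_f,\beta)$ with $t_f/t_{\rm box}\to0$. Then $\min(t_f,\beta t_f)\to0$, and hence $Y\to0$ in measure. Since $T_{\rm in}\le T(t)\le T(t_f)$, Lemma 4.3 with $\bar T=T_{\rm in}$ and dominated convergence yield $J(D_0)\to f(T_{\rm in})+\gamma(T_{\rm in})G(D_0)$. Consequently, $J(D_0)<J^*$ whenever $t_f\le c\,t_{\rm box}$.

Define $t^*:=\sup\{t_f:\inf J<J^*\}$. We have just shown that $t^*\ge c\,t_{\rm box}$, and Theorem 4.5 gives $t^*\le C\,t_{\rm box}$. By Step 1, $\inf J<J^*$ for all $t_f<t^*$. For $t_f>t^*$, comparison with a duration in $(t^*,t_f)$ shows that $J(D)>J^*$ for every $D$. On the other hand, $J(D_n)\to J^*$ if $G(D_n)\to0$, by (4.1). This proves (i).

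*Step 3.* Let $\det S\ge0$. From now on, constants may depend on $\Theta$, $t_f$ and $\beta$. By (4.2), we may replace $S$ by $-S$. We thus assume that $S$ is positive semidefinite, so that $\operatorname{tr}S=q(S,\theta)=\theta$. For every $\sigma\in\Sigma(D)$, we obtain from (4.2), (2.1) and (S) that
$$J(D)\le J^*+\bar\gamma\Big(\int_\Omega(\operatorname{tr}\sigma)^2-\theta\Big)-c\int_D\Lambda|\sigma|^2.\tag{4.3}$$

We need a lower bound for $\Lambda$. Let $0\le\phi\in C^2(\overline D)$ satisfy $k_1\partial_n\phi+\beta\phi\le0$ on $\partial D$. We integrate by parts in (2.2) and use $K(T_{\rm ex})-K(T)\ge k_1(T_{\rm ex}-T)$ to discard the boundary terms. This gives
$$\int_D\big(H(T(t))-H(T_{\rm in})\big)\phi\le k_2\int_D\Lambda|\Delta\phi|.$$
We add the inequality $\int_D(H(T_{\rm ex})-H(T))\phi\le\rho_2\int_D(T_{\rm ex}-T)\phi$ and integrate in time. Since $\int_0^{t_f}(H(T_{\rm ex})-H(T_{\rm in}))\,dt>0$, we conclude that
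$$\int_D\phi\le C\int_D\Lambda\,\big(\phi+|\Delta\phi|\big).\tag{4.4}$$

*Step 4.* Let $\det S>0$. We embed one confocal shell of Grabovsky and Kohn [9] in the composite. Let $E_1\Subset E_2\Subset\Omega$ be confocal ellipses, aligned with the axes, with $|E_1|=(1-\theta)|E_2|$. Let $P_i$ be their Newtonian potentials, so that $\Delta P_i=\mathbb 1_{E_i}$.

We use two classical facts. First, $\Phi:=P_1-(1-\theta)P_2$ vanishes outside $E_2$ by MacLaurin's theorem. Second, inside an ellipse with semi-axes $r_1,r_2$, its potential has the Hessian $\operatorname{diag}(r_2,r_1)/(r_1+r_2)$. Thus, $\nabla^2\Phi$ is constant and diagonal in $E_1$ and has trace $\theta$. As the aspect ratio of $E_2$ runs through $(0,\infty)$, the entry $\partial_1^2\Phi$ takes all values in $(0,\theta)$. We choose the ratio such that $\partial_1^2\Phi=S_{22}$.

The field $\sigma:=S-\operatorname{cof}\nabla^2\Phi\in\Sigma(\Omega)$ then vanishes in $E_1$, has trace $1$ in $E_2\setminus E_1$, and equals $S$ outside $E_2$. Apply Lemma 3.2 with $U=\Omega\setminus\overline E_2$ and $\vartheta=\theta$. We obtain
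$$D:=\Omega\setminus(\overline E_1\cup V)\in\mathcal U\qquad\text{and}\qquad\sigma'\in\Sigma(D)\quad\text{with}\quad\int_\Omega(\operatorname{tr}\sigma')^2\le\theta+\epsilon.$$
Inequality (4.4) with a fixed $\phi\in C_c^\infty(E_2\setminus\overline E_1)$ shows that $\int_{E_2\setminus E_1}\Lambda\ge c$, uniformly in $\epsilon$. As $|\sigma'|^2\ge1/2$ in the shell, (4.3) gives $J(D)\le J^*+\bar\gamma\epsilon-c$. This is less than $J^*$ for small $\epsilon$.

*Step 5.* Let $\det S=0$, say $S=\operatorname{diag}(\theta,0)$. We embed one thin bar, flanked by two voids. Let $y:=x_2-1/2$. Let $P\in C^{1,1}(\mathbb R)$ be even and supported in $[-1,1]$, with
$$P''=1-\theta\ \text{ on }(0,\theta),\qquad P''=-\theta\ \text{ on }(\theta,1).$$
Let $g:[0,1]\to[0,1]$ be smooth, vanish exactly on $[\frac13,\frac23]$, and equal $1$ near the endpoints. Put $\zeta:=1-g^4$, so that $|\zeta'|+|\zeta''|\le Cg^2$. For small $\ell>0$, define
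$$\sigma:=S+\operatorname{cof}\nabla^2\big(\ell^2\zeta(x_1)P(y/\ell)\big)\in\Sigma(\Omega).$$
This field equals $S$ for $|y|>\ell$, and it satisfies
$$\sigma_{11}=\theta+\zeta P''\in[\theta g^4,1],\qquad|\sigma_{12}|\le C\ell g^2,\qquad|\sigma_{22}|\le C\ell^2g^2.$$
Consider the rectangle $Q:=\{\frac13\le x_1\le\frac23,\ |y|\le\ell\}$. We have $\sigma=\operatorname{diag}(1,0)$ on the bar $Q_0:=Q\cap\{|y|<\theta\ell\}$ and $\sigma=0$ on $Q\setminus Q_0$.

Let $U$ be the set $\Omega\setminus Q$ without the four lines $|y|\in\{\theta\ell,\ell\}$, and let $\vartheta:=\sigma_{11}$, which is positive in $U$. There,
$$q(\sigma,\vartheta)\le\frac{|\sigma|_*^2}{\sigma_{11}}\le\frac{(\sigma_{11}+|\sigma_{22}|)^2+4\sigma_{12}^2}{\sigma_{11}}\le\sigma_{11}+C\ell^2\,\mathbb 1_{\{|y|<\ell\}}.$$
Since $\int_\Omega\sigma_{11}=\theta$, Lemma 3.2 with $\epsilon=\ell^3$ provides
$$D:=\Omega\setminus\big(V\cup(Q\setminus Q_0)\big)\in\mathcal U\qquad\text{and}\qquad\sigma'\in\Sigma(D)\quad\text{with}\quad\int_\Omega(\operatorname{tr}\sigma')^2\le\theta+C\ell^3.$$

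Fix a nonzero function $0\le\zeta_0\in C_c^\infty(\frac13,\frac23)$ and set
$$\phi:=\zeta_0(x_1)\Big(1-\frac{\beta y^2}{2\theta k_1\ell}\Big)\ \text{ in }Q_0,\qquad\phi:=0\ \text{ in }D\setminus Q_0.$$
For small $\ell$, this function is admissible in (4.4), with $\int_D\phi\ge c\ell$ and $\phi+|\Delta\phi|\le C/\ell$. Hence, $\int_{Q_0}\Lambda\ge c\ell^2$. By (4.3),
$$J(D)\le J^*+C\ell^3-c\ell^2<J^*$$
if $\ell$ is small enough. This proves (ii). ∎

**Remark 4.7.** The shapes of Step 4 satisfy $\operatorname{Tor}(D)\ge c$ and $G(D)\le\epsilon$. Those of Step 5 satisfy $\operatorname{Tor}(D)\ge c\ell^2$ and $G(D)\le C\ell^3$. In both cases, it suffices to test with $\phi$. Therefore, the inequality (3.7) holds if and only if $\det S<0$.

## 5. Conclusion

We asked whether the thermal inertia in the model of [5] defeats the optimal composite. For a softening material under a uniform load, it does so for every heating time unless the principal stresses have opposite signs. If they do, the possible thermal gain of any shape is at most proportional to its isothermal gap. The composite then becomes exactly optimal beyond a finite critical duration, and the shape optimization problem has no solution.

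Our results concern the planar traction problem with a spatially uniform external temperature. In the regimes where the composite is beaten, we have shown that a solid core persists. Whether the infimum is then attained by a classical shape remains open.
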